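# On the global convergence of exchange algorithms, and when the number of iterations is independent of the degree

Claude

*Autonomous unpublished manuscript*

Curtis and Powell (1966) studied the levelled error $\eta$ as a function of the reference, and found that maximizing it one point at a time is ultimately quadratically convergent. We estimate the whole calculation, for polynomial approximation, as a function of the degree. For functions with a positive continuous $n$th derivative, where $n$ is the number of coefficients, we bound the contraction achieved by every sweep of their method from any reference. The method can also fit a polynomial between two separated continuous functions, provided that one exists. The factor is then $\cos^2(\Delta/2)$, where $\Delta$ is the angular separation of the optimal reference, and on finite sets this factor can be attained.

For the Remez algorithm started from the Chebyshev points, we suppose that $n$ is large and that the Chebyshev coefficients satisfy $|a_{n+j}|\le C\rho^j|a_n|$ with fixed $C$ and $\rho<1$. The number of iterations needed to bring $|\eta|$ within a given relative distance of the minimax error is then at most polynomial in $n$. For the multiple exchange it is *bounded independently of $n$* if the least eigenvalue of the Hankel matrix $(a_{n+i+j}/a_n)$ stays above a constant greater than $-1$. It is *unbounded* if these matrices tend to a limit with a strictly dominant negative eigenvalue, which happens for an explicit analytic function.

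## 1. Introduction

The classical convergence theorems for exchange algorithms concern one function and one degree at a time. They do not say how long the calculation takes to reach its final, quadratic, stage when the degree is large. We give bounds for the classes of problems listed in Section 4.

The theorems are in Section 5. Theorems 1 to 4 give explicit global rates. Theorems 5 to 7 concern bounds that do not involve the degree, and Theorem 5 is the principal result. Earlier work and the limitations of the results are considered in Section 6.

## 2. Notation

The range $S$ is $[-1,1]$, except that in Theorem 1 it may be any compact subset with at least $n+1$ points. Here $n\ge1$, and $\|\cdot\|$ is the maximum norm on $[-1,1]$. The least error in approximating the continuous function $f$ by polynomials of degree less than $n$ is $h^*$.

A *reference* $X$ consists of points $x_0<\dots<x_n$ of $S$. We put $x_{-1}=-\infty$, $x_{n+1}=+\infty$ and $s_i=(-1)^{n-i}$, and $X_j$ denotes $X$ without $x_j$. For a list of points $V$, $\omega_V$ is the monic polynomial with zeros $V$, and $f[V]$ is the divided difference. The equations

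$$f(x_i)-p(x_i)=s_i\eta,\qquad i=0,1,\dots,n, \tag{1}$$

determine $\eta=\eta(X)$, a polynomial $p$ of degree less than $n$, and the error function $e=f-p$. Put $W(X)=\sum_i1/|\omega_X'(x_i)|$ and $\sigma_i=1/\{W(X)|\omega_X'(x_i)|\}$. The $\sigma_i$ sum to one, and for every $q$ of degree less than $n$

$$\eta(X)=f[X]/W(X)=\sum_i\sigma_is_i\{f(x_i)-q(x_i)\}. \tag{2}$$

In particular $|\eta|\le h^*$.

The Chebyshev series of $f$ is $\sum a_jT_j$. The *Chebyshev reference* consists of the extrema of $T_n$. If the series converges absolutely, its levelled error is $a_n+a_{3n}+a_{5n}+\cdots$.

The *angular distance* between $\cos\alpha$ and $\cos\beta$, for $\alpha,\beta\in[0,\pi]$, is $|\alpha-\beta|$. For a polynomial $P$ of degree at most $N$ we use Bernstein's inequality $|dP(\cos\theta)/d\theta|\le N\|P\|$ and Markov's inequality $\|P'\|\le N^2\|P\|$.

## 3. The basis of the estimates

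A *Remez step* replaces $X$, where $\eta\ne0$, by a reference $Y$ on which $e$ alternates in sign and $|e|\ge|\eta|$, and which includes a point $y_j$ with $|e(y_j)|=\|e\|$. This covers both the single and the multiple exchange. The step is *full* if every point of $Y$ is a local maximum of $|e|$, as in the multiple exchange. By (2) the new levelled error satisfies $|\eta'|=\sum\sigma_i(Y)|e(y_i)|\ge|\eta|$.

**Lemma 1**

If a Remez step has $\sigma_j(Y)\|e\|\ge\vartheta|\eta'|$, it multiplies $1/|\eta|-1/h^*$ by at most $1-\vartheta$.

*Proof.* We have

$$|\eta'|-|\eta|\ge\sigma_j(Y)(\|e\|-|\eta|)\ge\vartheta|\eta'|(1-|\eta|/\|e\|). \tag{3}$$

Use $\|e\|\ge h^*$ and divide by $|\eta\eta'|$. ∎

We state the method of Curtis and Powell for a wider problem. Let $g$ have a positive continuous $n$th derivative on $[-1,1]$, and let $U$ be spanned by $1,x,\dots,x^{n-1},g$. Let $b_-\le b_+$ be continuous on $S$. For a reference $X$, let $u_X\in U$ take the value $b_{s_i}(x_i)$ at each $x_i$, and let $\Phi(X)$ be its coefficient of $g$. The *band problem* is to minimize $\Phi$. A *sweep* takes $j=0,1,\dots,n$ in turn, and moves $x_j$ to a point of $S\cap(x_{j-1},x_{j+1})$ that minimizes $\Phi$.

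If $g=f$ and $b_\pm=\pm1$, then $u_X=e/\eta$ and $\Phi=1/\eta$. In this case a sweep maximizes $\eta$ one point at a time.

**Lemma 2**

(i) If $u\in U$ is not zero and $s_iu(x_i)\ge0$ for all $i$, then its coefficient $\delta$ of $g$ is positive, and

$$u(x)=\delta\,\omega_V(x)\,g[V,x],\qquad x_{i-1}\le v_i\le x_i,\quad i=1,\dots,n. \tag{4}$$

(ii) Let $V$ interlace $X$ as in (4), and let $y\in[-1,1]\cap(x_{j-1},x_{j+1})$. Then

$$\frac{|\omega_V(y)|}{|\omega_{X_j}(y)|}\ge\frac{|y-v_j|}{1+y}\cdot\frac{|y-v_{j+1}|}{1-y}, \tag{5}$$

where the first factor is omitted if $j=0$ and the second if $j=n$.

(iii) If in addition $y=x_j$, and all of $V$ is at angular distance at least $\theta>0$ from $y$, then the right-hand side of (5) is at least $\sin^2(\theta/2)$.

*Proof.* (i) We have $\delta g[X]=u[X]>0$. If the inequalities are strict, $u$ has a zero in each gap, and (4) is the remainder formula for interpolation. The general case is a limit of this one.

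(ii) We have $|y-v_i|\ge|y-x_i|$ for $1\le i<j$, and $|y-v_{i+1}|\ge|y-x_i|$ for $j<i<n$. The remaining factors of $\omega_{X_j}(y)$ are bounded by $y-x_0\le1+y$ and $x_n-y\le1-y$.

(iii) For $0<j<n$ use the identity

$$|\cos\alpha-\cos\beta|=(\sin\alpha+\sin\beta)\tan\tfrac12|\alpha-\beta|. \tag{6}$$

For $j=0$ put $y=\cos\alpha$. The remaining factor is at least $1-\sin^2\frac12(\alpha-\theta)/\sin^2\frac12\alpha\ge\sin^2\frac12\theta$. The case $j=n$ is symmetrical. ∎

We next describe what becomes of full Remez steps as $n\to\infty$. Put $x=\cos\theta$ and $z=e^{i\theta}$, and let $\langle\cdot\rangle$ be the mean over the unit circle. Let $\mathcal A$ consist of the functions analytic near the circle that have real Laurent coefficients. Convergence in $\mathcal A$ means uniform convergence on some fixed annulus around the circle. The members that contain only positive powers of $z$ form $\mathcal A_+$. The *tail* of $f$ is

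$$\psi(z)=\sum_{j\ge0}c_jz^{-j},\qquad c_j=a_{n+j}/a_n. \tag{7}$$

When tails are used we scale $f$ so that $a_n=1$. Then $f-\operatorname{Re}(z^{-n}\psi)$ is a polynomial of degree less than $n$.

A *phase* is a real-analytic function $\varphi=\sum_{j\ge1}\varphi_j\sin j\theta$, and phases converge when $i\varphi$ converges in $\mathcal A$. For large $n$ the solutions of $n\theta+\varphi(\theta)\in\pi\mathbb Z$ in $[0,\pi]$ give a reference $X(\varphi)$. Let $F$ be the positive multiple of $\exp\sum\varphi_jz^j$ with $\langle|F|\rangle=1$. For a tail $\psi\in\mathcal A$, the equation

$$\operatorname{Re}(KF)=\hat\eta\,|F|\quad\text{on }|z|=1,\qquad K-\psi\in\mathcal A_+, \tag{8}$$

has exactly one solution $(K,\hat\eta)$. Indeed, taking means gives $\hat\eta=\langle\psi F\rangle$, and then $(K-\psi)F\in\mathcal A_+$ is determined by its real part. The solution depends continuously on $\psi$ and $\varphi$.

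If $\hat\eta>0$, then $|K|\ge\hat\eta$, $K(1)>0$ and $K$ has winding number zero, so $-\arg K$ is a phase. The *limit iteration* starts from $F_0=1$, obtains $(K_k,\hat\eta_k)$ from $F_k$ by (8), and obtains $F_{k+1}$ from the phase $-\arg K_k$. Thus $\hat\eta_0=1$, and

$$D_k:=K_kF_{k+1}>0,\qquad \hat\eta_{k+1}=\langle D_k\rangle=\langle|K_k||F_{k+1}|\rangle\ge\hat\eta_k. \tag{9}$$

We write $\eta_k$ and $e_k$ for the results of $k$ full Remez steps from the Chebyshev reference.

**Lemma 3**

Consider a sequence of problems in which $n\to\infty$ and the tails $\psi_n$ converge in $\mathcal A$ to $\psi$. The function $f$ may vary with $n$.

(i) Let phases $\tilde\varphi_n$ tend to $\varphi$, and let $(K,\hat\eta)$ solve (8). Then $\eta(X(\tilde\varphi_n))\to\hat\eta$, and the error function is $\operatorname{Re}(z^{-n}\tilde K_n)$, where $\tilde K_n\to K$ in $\mathcal A$.

(ii) For each fixed $k$, $\eta_k\to\hat\eta_k$ and $\limsup\|e_k\|\le\max_{|z|=1}|K_k|$.

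*Proof.* (i) Solve (8) for $\psi_n$ and $\tilde\varphi_n$, obtaining $(K^\circ,\eta^\circ)\to(K,\hat\eta)$. At the reference point $x_i$ we have $z^{-n}=s_i\exp(\mathrm i\tilde\varphi_n)$, so $\operatorname{Re}(z^{-n}K^\circ)=s_i\eta^\circ$ there.

Delete from $K^\circ$ the powers above $z^n$. The change is exponentially small in $n$ on a fixed annulus, and $\operatorname{Re}(z^{-n}K^\circ)$ becomes $f-q$ with $q$ of degree less than $n$. By (2), $\eta-\eta^\circ$ is exponentially small. By (1), so are the values of $p-q$ on the reference.

The corresponding $2n$ points of the circle have arguments $l\pi/n+O(1/n)$ and gaps $\{1+o(1)\}\pi/n$. The distance from any point of the circle to the $m$th of them on either side, $1\le m\le n$, is therefore at most $\{1+O(1/m)\}\,2\sin(m\pi/2n)$. From one of the points themselves it is also at least $2\sin(m\pi/2n)/\{1+O(1/m)\}$. Since $\prod_{m=1}^{2n-1}2\sin(m\pi/2n)=2n$, the Lagrange polynomials of these points are bounded on the circle by a fixed power of $n$.

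Now $z^n(p-q)$ is a polynomial in $z$ of degree less than $2n$, so $\|p-q\|$ is exponentially small. Hence $p-q=\operatorname{Re}(z^{-n}P)$, where $P$ is a polynomial of degree at most $n$ that tends to zero on a thin fixed annulus. This proves (i).

(ii) The Chebyshev reference is $X(0)$. If the current reference is as in (i), with $\hat\eta>0$, then

$$de/d\theta=n\operatorname{Im}\{z^{-n}(\tilde K_n-z\tilde K_n'/n)\}.$$

For large $n$ this has exactly $n+1$ zeros in $[0,\pi]$. They form the reference with phase $-\arg(\tilde K_n-z\tilde K_n'/n)$, which tends to $-\arg K$. A full step must select these points, so (ii) follows by induction. ∎

## 4. Assumptions used in the theorems

**(A)** In the band problem some $q\in U$ satisfies $b_-\le q\le b_+$ on $S$. Also $b_-<b_+$, unless $S$ is finite.

Under (A), $\Phi(X)$ exceeds the coefficient of $g$ in $q$ by

$$\frac1{g[X]}\sum_i\frac{|b_{s_i}(x_i)-q(x_i)|}{|\omega_X'(x_i)|}.$$

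This tends to infinity when two points coalesce, so all the required minima exist.

We define $\kappa=\kappa(g)$ to be the least ratio $g[A]/g[B]$, taken over lists $A,B$ of $n+1$ points of $[-1,1]$ whose counting functions differ everywhere by at most one. Thus $\min g^{(n)}/\max g^{(n)}\le\kappa\le1$. In particular $\kappa(x^n)=1$ and $\kappa(e^x)\ge e^{-2}$.

**(B)** For constants $C$ and $0<\rho<1$, we have $a_n\ne0$ and $|c_j|\le C\rho^j$ for all $j\ge0$. Also $|\eta|\ge|a_n|/2$ on the Chebyshev reference, which is automatic once $n$ is large in terms of $C$ and $\rho$.

**(C)** For a constant $0\le\lambda<1$, the Hankel matrix $\Gamma=(c_{i+j})_{i,j\ge0}$ has no eigenvalue below $-\lambda$. Equivalently, for $v=\sum_{j\ge0}v_jz^j\in\mathcal A$,

$$\langle\psi v^2\rangle=\sum_{i,j}c_{i+j}v_iv_j\ge-\lambda\langle|v|^2\rangle. \tag{10}$$

As an example take the Markov functions, which apart from a polynomial of degree less than $n$ are

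$$f(x)=\int\frac{x^n}{1-tx}\,d\mu(t), \tag{11}$$

where $\mu$ is a non-zero positive measure on $[-1/\beta,1/\beta]$ and $\beta>1$. Up to sign they include $1/(\beta+x)$, $\log(\beta+x)$, and $(\beta+x)^\alpha$ for non-integral $\alpha\in(-1,n)$.

For these functions $f[A]=\int\prod_{a\in A}(1-ta)^{-1}d\mu$. Replacing $A$ by $B$ changes the logarithm of the integrand by at most $\int_{-1}^1|t|(1-tx)^{-1}dx$, so $\kappa\ge(\beta-1)/(\beta+1)$. Moreover, for $t=2\tau/(1+\tau^2)$ with $|\tau|<1$, the integrand of (11) has $a_n>0$ and $a_{n+j}=\tau^ja_n$. The $c_j$ are therefore the moments of a probability measure. Hence (B) and (C) hold with $C=1$, $\rho=\beta-\sqrt{\beta^2-1}$ and $\lambda=0$. None of these constants depends on $n$.

## 5. The theorems

**Theorem 1**

Assume (A). Let $X^*$ minimize $\Phi$, and let $\Delta$ be the least angular distance between its points. Every sweep, from any reference, multiplies $\Phi(X)-\Phi(X^*)$ by at most

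$$\{1+\kappa\tan^2(\Delta/2)\}^{-1}. \tag{12}$$

For $g=x^n$ this factor is $\cos^2(\Delta/2)$, and for every $n$ it is attained on a finite set $S$.

*Proof.* Moving $x_j$ subtracts from $u_X$ a multiple of $u_j(x)=\omega_{X_j}(x)g[X_j,x]$, which has the sign $s_j$ on $(x_{j-1},x_{j+1})$. If the new point is $y$, the multiple is $\{u_X(y)-b_{s_j}(y)\}/u_j(y)$, and this is the decrease in $\Phi$. It is maximized, so after step $j$

$$s_j(u_X-b_{s_j})\le0\quad\text{on }S\cap(x_{j-1},x_{j+1}). \tag{13}$$

The function $u^*=u_{X^*}$ satisfies (13) for every $j$. It therefore obeys both bounds on $S\cap[x_0^*,x_n^*]$, and one bound outside. The other bound outside follows by applying Lemma 2(i) to $u^*-q$. Thus $b_-\le u^*\le b_+$ on $S$.

Suppose that $\delta=\Phi(X)-\Phi(X^*)$ remains positive during the sweep, since otherwise there is nothing to prove. At each stage $r=u_X-u^*$ has the form (4). Put $v_0=-\infty$ and $v_{n+1}=+\infty$, so that $s_jr>0$ between $v_j$ and $v_{j+1}$. Since $u^*=b_{s_j}$ at $x_j^*$, (13) shows that after step $j$

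$$\text{either }v_{j+1}\le x_j^*\quad\text{or}\quad v_j\ge x_j^*.$$

The first alternative holds for $j=0$ and fails for $j=n$. Take the first $j$ for which it fails, and use unprimed and primed symbols before and after that step. Then

$$v_j\le x_{j-1}^*<x_j^*\le v_j'. \tag{14}$$

So in every sweep one zero of $r$ crosses a whole gap of the optimal reference.

Choose $y\in[v_j,x_j]$ with $x_{j-1}<y<x_j^*$. It can be taken equal or arbitrarily close to $v_j$. We have $s_jr(y)\ge0$, $s_jr'(y)<0$ and $r-r'=(\delta-\delta')u_j$. Hence $(\delta-\delta')|u_j(y)|\ge|r'(y)|$. By (4), (5) and (14),

$$\frac{\delta-\delta'}{\delta'}\ge\frac{g[V',y]}{g[X_j,y]}\cdot\frac{|\omega_{V'}(y)|}{|\omega_{X_j}(y)|}\ge\kappa\,\frac{(x_j^*-y)^2}{1-y^2}.$$

Applying (6) and letting $y\to v_j$, we obtain $\delta-\delta'\ge\kappa\delta'\tan^2(\Delta/2)$. No other step increases $\delta$, so (12) follows.

For equality put $\Delta=\pi/(n+1)$, and let $S$ consist of $t_l=-\cos l\Delta$, $0\le l\le n+1$. Let $b_\pm=\pm1$ at $t_0$ and $b_\pm=0$ elsewhere. For the reference that omits $t_l$, $\Phi$ is a fixed positive multiple of $1+t_l$, and a sweep lowers $l$ by one. Starting from $l=n+1$, $k$ sweeps multiply $\delta$ by $\cos^2(k\Delta/2)$, for $k\le n+1$. ∎

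**Theorem 2**

Let $f$ have a positive continuous $n$th derivative on $[-1,1]$, and let $\kappa=\kappa(f)$. From any reference, each sweep of one-at-a-time maximization of $\eta$, and each Remez step, multiplies $1/\eta-1/h^*$ by at most $1-\kappa^3/(5n^2)$.

*Proof.* By (4) an error function has the form $e=\omega_Vf[V,x]$. Hence $|\omega_V(y)|\ge\kappa\|\omega_V\|$ wherever $|e(y)|=\|e\|$.

For the optimal error function, Bernstein's inequality now gives $\Delta\ge2\kappa/n$. The claim about sweeps follows from (12).

For a Remez step, $V$ interlaces $Y$, and by Bernstein's inequality it is at angular distance at least $\kappa/n$ from $y_j$. By (2) and Lemma 2(iii),

$$\frac{\sigma_j(Y)\|e\|}{\eta'}=\frac{f[V,y_j]}{f[Y]}\cdot\frac{|\omega_V(y_j)|}{|\omega_{Y_j}(y_j)|}\ge\kappa\sin^2\frac{\kappa}{2n}\ge\frac{\kappa^3}{5n^2}.$$

Lemma 1 completes the proof. ∎

**Theorem 3**

Let $f$ be any continuous function on $[-1,1]$, let $H>0$, and let $0<\gamma,\varepsilon\le1$. Suppose that $\|f-q\|\le(1-\gamma)H$ for some $q$ of degree at most $n$. Apply sweeps with $g=x^n$ and $b_\pm=f\pm H$, starting from the Chebyshev reference. Then $\|f-u_X\|\le(1+\varepsilon)H$ after $C_0(n/\gamma)^2\log\{2n/(\gamma\varepsilon)\}$ or more sweeps, where $C_0$ is an absolute constant.

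*Proof.* The polynomial $R=u_X-q$ satisfies $\gamma H\le s_iR(x_i)\le2H$. For $X=X^*$ we also have $\|R\|\le2H$, so $\Delta\ge\gamma/n$ by Bernstein's inequality.

The leading coefficient $\Psi$ of $R$ lies between $\gamma HW(X)$ and $2HW(X)$. Also $W(X)\ge T_n[X]=2^{n-1}$, with equality at the start. The initial value of $\delta$ is thus at most $2^nH$, and after $k$ sweeps

$$\delta/\Psi\le(2/\gamma)\cos^{2k}(\gamma/2n). \tag{15}$$

By Lagrange's formula, $r=u_X-u^*$ is $\delta$ times a convex combination of the $\omega_{X_i}$. So $\|r\|\le\delta\|\omega_X'\|\le(n+1)^2\delta\|\omega_X\|$.

Write $R=\Psi\omega_V$ and pair factors as in Lemma 2. This gives $|\omega_X(x)|\le|\omega_V(x)/(x-v_j)|\le\|\omega_V'\|$ on $[x_{j-1},x_j]$, and $|\omega_X|\le2|\omega_V|$ outside $[x_0,x_n]$. Therefore

$$\|r\|\le2(n+1)^4(\delta/\Psi)\|R\|\le2(n+1)^4(\delta/\Psi)(2H+\|r\|).$$

By (15), $\|r\|\le\varepsilon H$ after the stated number of sweeps. ∎

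**Theorem 4**

Let $f$ be any continuous function on $[-1,1]$. Suppose that the starting reference has $\eta\ne0$, and that $\|f-q\|\le|\eta|/2$ for some $q$ of degree at most $N=n+m$, where $m\ge0$. Then every Remez step multiplies $1/|\eta|-1/h^*$ by at most

$$1-\tfrac1{13}(3N)^{-2m-2}. \tag{16}$$

In particular, under (B), $O\{n^{2m+2}\log(2/\varepsilon)\}$ steps from the Chebyshev reference give $|\eta|\ge(1-\varepsilon)h^*$, for $0<\varepsilon<1$. Here $m$ and the implied constant depend only on $C$ and $\rho$.

*Proof.* Since $|\eta|$ does not decrease, $R=q-p$ differs from $e$ by at most $|\eta|/2$ at every step. Thus $R$ alternates on $Y$, and

$$|e(y_i)|\le2|R(y_i)|,\qquad \|R\|\le\tfrac32\|e\|\le3|R(y_j)|.$$

Choose one zero of $R$ in each gap of $Y$, and write $R=\omega_VQ$, where $Q$ has degree at most $m$. The numbers $\alpha_i=\omega_V(y_i)/\omega_Y'(y_i)$ are positive and sum to one. Bernstein's inequality and Lemma 2(iii) give $\alpha_j\ge\sin^2(1/6N)$.

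Let $\xi$ be any complex zero of $R$. Taylor's series and Markov's inequality give $\frac13\le\exp(N^2|\xi-y_j|)-1$, so $|\xi-y_j|\ge1/(4N^2)$. It follows that $\|Q\|\le(1+8N^2)^m|Q(y_j)|$. Hence

$$\frac{\sigma_j(Y)\|e\|}{|\eta'|}\ge\frac{\alpha_j|Q(y_j)|}{3\sum_i\alpha_i|Q(y_i)|}\ge\frac{\sin^2(1/6N)}{3(3N)^{2m}},$$

and Lemma 1 gives (16).

Under (B), let $q$ be the Chebyshev series truncated at degree $n+m$, where $C\rho^{m+1}\le(1-\rho)/4$. Initially $h^*/|\eta|\le2C/(1-\rho)$, and the last statement follows. ∎

**Theorem 5**

Given $C$, $\rho<1$, $\lambda<1$ and $\varepsilon>0$, there is a number $k$ with the following property. For every $n$ and every $f$ that satisfy (B) and (C), $k$ full Remez steps from the Chebyshev reference give

$$|\eta_k|\ge(1-\varepsilon)h^*. \tag{17}$$

*Proof.* Otherwise there is a sequence of problems of which the $l$th violates (17) for all $k\le l$. By Theorem 4 their degrees tend to infinity. By (B) we may pass to a subsequence whose tails converge in $\mathcal A$, and the limit $\psi$ satisfies (10). The numbers $\hat\eta_k$ increase, and they are bounded by $\max|\psi|$. In view of Lemma 3, we obtain a contradiction if we prove

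$$\limsup h^*\le\lim_{k\to\infty}\hat\eta_k. \tag{18}$$

*First, the functions $D_k$ lie between two positive constants.* Since $D_k$ is real on the circle, its coefficients of $z^j$ and $z^{-j}$ are equal. For $j\ge0$ they equal the coefficient of $z^{-j}$ in $\psi F_{k+1}$. The Taylor coefficients of $F_{k+1}$ have modulus at most one, so these coefficients are bounded by $C\rho^j/(1-\rho)$. Thus the $D_k$ are uniformly bounded, and every subsequence has a further subsequence that converges in $\mathcal A$.

Let $G\in\mathcal A$ have no negative powers, and apply (10) to $v=G\sqrt{F_{k+1}}$. Since $|F_{k+1}|=D_k/|K_k|\le D_k$,

$$\langle D_kG^2\rangle=\langle\psi v^2\rangle\ge-\lambda\langle D_k|G|^2\rangle.$$

Every limit $D$ of the $D_k$ therefore satisfies

$$(1-\lambda)\langle D(\operatorname{Im}G)^2\rangle\le(1+\lambda)\langle D(\operatorname{Re}G)^2\rangle. \tag{19}$$

Also $D\ge0$ and $\langle D\rangle\ge1$. Suppose that $D$ vanishes at a point $\xi$ of the circle. It then vanishes to at least second order at $\xi$ and at $\bar\xi$. Take

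$$G(z)=\frac{\xi+rz}{\xi-rz}+\frac{\bar\xi+rz}{\bar\xi-rz},\qquad r\uparrow1.$$

The product $D|G|^2$ stays bounded. Almost everywhere, $\operatorname{Re}G$ tends to zero and $\operatorname{Im}G$ has a non-zero limit. This contradicts (19). So no limit $D$ has a zero on the circle, and the lower bound follows.

*Secondly, the functions $L_k=\log(|K_k|/\hat\eta_k)\ge0$ tend to zero in the mean.* Put $\chi_k=1-e^{-L_k}$ and $d_k=\hat\eta_{k+1}-\hat\eta_k$. By (9), $d_k=\langle D_k\chi_k\rangle$. As $\sum d_k$ is finite, so is $\sum\langle\chi_k\rangle$, and therefore $L_k\to0$ almost everywhere.

Write $(K_{k+1}-K_k)F_{k+1}=w_k+i\tilde w_k$ on the circle. This function belongs to $\mathcal A_+$, so $\langle\tilde w_k^2\rangle=\langle w_k^2\rangle$. By (8) and (9),

$$w_k=d_k|F_{k+1}|-D_k\chi_k,\qquad |K_{k+1}|^2=\hat\eta_{k+1}^2+|K_k|^2\tilde w_k^2/D_k^2. \tag{20}$$

The first equation gives $\langle w_k^2\rangle=O(d_k)$, because $|F_{k+1}|$ and $D_k$ are bounded and $0\le\chi_k<1$. The second gives

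$$L_{k+1}\le L_k+\tfrac12\tilde w_k^2/D_k^2.$$

All the $L_k$ are thus dominated by the integrable function $L_0+\frac12\sum_k\tilde w_k^2/D_k^2$. Hence $\langle L_k\rangle\to0$.

*Finally, we construct an approximation whose error is close to $\hat\eta_k$.* Let $O_k$ be analytic and free of zeros in the closed disc, with $O_k(0)>0$ and $|O_k|=e^{-L_k}$ on the circle. Then $O_k\in\mathcal A$, and

$$\langle|1-O_k|^2\rangle\le2-2\exp(-\langle L_k\rangle)\to0.$$

Let $E_k$ consist of the non-positive powers in $\psi(1-O_k)$. As the $c_j$ decay geometrically, $E_k\to0$ uniformly on the circle. The function $K^*=K_kO_k+E_k$ satisfies $K^*-\psi\in\mathcal A_+$ and $|K^*|\le\hat\eta_k+|E_k|$.

Fix $k$. As $n\to\infty$, $\operatorname{Re}(z^{-n}K^*)$ differs by $o(1)$ from $f$ minus a polynomial of degree less than $n$. So $\limsup h^*\le\hat\eta_k+\max|E_k|$, and letting $k\to\infty$ proves (18). ∎

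**Theorem 6**

Let the tails converge in $\mathcal A$ along a sequence of degrees tending to infinity. Suppose that the Hankel matrix of the limit has greatest eigenvalue $\lambda_+$ and least eigenvalue $\lambda_-<-\lambda_+$. Then, for every fixed number $k$ of full Remez steps from the Chebyshev reference,

$$\limsup|\eta_k|/h^*\le\lambda_+/|\lambda_-|<1. \tag{21}$$

For example, let $a_j=\pm(0.9)^{j/2}$, with the minus sign exactly when $j$ is a power of two. Then $f$ is analytic on $[-1,1]$, and as $n$ runs through the powers of two the left-hand side of (21) is at most $\frac14$.

*Proof.* With $v=\sqrt{F_k}$ we have $\hat\eta_k=\langle\psi v^2\rangle\le\lambda_+$. By Lemma 3(ii) it remains to show that $h=\liminf h^*$ is at least $|\lambda_-|$.

Lemma 3(i) and the inequality $|\eta|\le h^*$ give

$$|\langle\psi v^2\rangle|\le h\langle|v|^2\rangle \tag{22}$$

whenever $v\in\mathcal A$ is analytic and has no zeros in the closed disc. By considering $v(rz)$, we may allow zeros on the circle.

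Write an arbitrary real polynomial as $v=Bv_0$, where $B$ is a real finite Blaschke product and $v_0$ has no zeros in the open disc. The functions $v_\pm=\frac12(1\pm B^2)v_0$ satisfy (22). Moreover $v^2=v_+^2-v_-^2$, and $|v|^2=|v_+|^2+|v_-|^2$ on the circle. So (22) holds for every real polynomial, and $h\ge|\lambda_-|$.

In the example the limit has $c_0=1$ and $c_j=-(0.9)^{j/2}$ for $j\ge1$. Its Hankel matrix is $\operatorname{diag}(2,0,0,\dots)$ minus a positive semi-definite matrix of rank one and norm $10$. Hence $\lambda_+\le2$ and $\lambda_-\le-8$. ∎

**Theorem 7**

Let $f$ be a fixed function with $a_{n+1}/a_n\to\tau$, where $|\tau|<1$, and put $M=-\log(1-\tau^2)$. Then, after $k\ge1$ full Remez steps from the Chebyshev reference,

$$\limsup_{n\to\infty}\ \log\frac{h^*}{|\eta_k|}\le(2+M)\sqrt{\frac M{2k}}. \tag{23}$$

If $|\tau|\le\frac13$, then also

$$\limsup_{n\to\infty}\ \|e_k\|/h^*\le1+(0.92)^{2^{k+1}}. \tag{24}$$

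*Proof.* The tails converge to $\psi=z/(z-\tau)$. Put $\zeta=(z-\tau)/(1-\tau z)$, so that $\psi=e^M(1+\tau/\zeta)$. In this proof means, $L^2$ norms and conjugate functions are taken with respect to $\arg\zeta$.

We have $e^Mz/\zeta-\psi=-\tau e^Mz\in\mathcal A_+$, so $\limsup h^*\le e^M$. The function $J_k=\zeta K_k/z$ is analytic in the disc and equals $e^M$ at $\zeta=0$. It has winding number zero, and hence no zeros. Therefore

$$M_k:=\langle L_k\rangle=M-\log\hat\eta_k.$$

The quotient $J_{k+1}/J_k$ equals one at $\zeta=0$, and by (8) its real part on the circle is $(\hat\eta_{k+1}/\hat\eta_k)(1-\chi_k)$. Writing $\tilde\chi_k$ for the conjugate function, we obtain

$$m_k:=\langle\chi_k\rangle=1-\hat\eta_k/\hat\eta_{k+1}\le M_k-M_{k+1},\qquad e^{2L_{k+1}}=1+e^{2L_k}\tilde\chi_k^2. \tag{25}$$

Let $B_k=\|1+L_k\|_2$. We have $\|\tilde\chi_k\|_2\le\|\chi_k\|_2\le\sqrt{m_k}$. Also $L_k\le(1+L_k)\chi_k$, and (25) gives $L_{k+1}\le L_k+\frac12|\tilde\chi_k|$. Hence

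$$M_k\le B_k\sqrt{m_k},\qquad B_{k+1}\le B_k+\tfrac12\sqrt{m_k}.$$

With $s=\sqrt{m_k}/B_k$, it follows that $M_{k+1}\le(1-s)M_k$ and $B_{k+1}\le(1+s/2)B_k$. So $M_kB_k^2$ does not increase. As long as the $M_k$ are positive, this gives $m_k\ge M_k^3/(MB_0^2)$, and therefore $M_{k+1}^{-2}\ge M_k^{-2}+2/(MB_0^2)$. Finally $K_0=1+2i\operatorname{Im}\psi$ has modulus at most $2e^M$, so $B_0\le2+M$. This proves (23).

By (25) we may write $e^{2L_k}=1+t_k^2$, where $t_0=2\operatorname{Im}\psi$ and

$$t_{k+1}=(1+t_k^2)^{1/2}\tilde\chi_k,\qquad\chi_k=1-(1+t_k^2)^{-1/2}.$$

Let $\nu_k$ be the sum of the moduli of the Fourier coefficients of $t_k$. This norm is submultiplicative, and conjugation does not increase it. We have $\nu_0=2|\tau|/(1-\tau^2)\le\frac34$. For $\nu_k\le\frac34$ the binomial series give

$$\nu_{k+1}\le\{2-(1-\nu_k^2)^{1/2}\}\{(1-\nu_k^2)^{-1/2}-1\}\le1.22\,\nu_k^2.$$

By induction $\nu_k\le(0.92)^{2^k}$. Since $|K_k|\le\hat\eta_k(1+\nu_k^2)^{1/2}$, Lemma 3 gives (24). ∎

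## 6. Discussion

The Remez algorithm is known to converge at least linearly for each continuous $f$ and each degree (Cheney, 1966; Powell, 1981). The usual proof bounds all the weights $\sigma_i$ from below by a compactness argument, and for badly placed references the smallest weight is exponentially small in $n$. Theorems 2 and 4 avoid this difficulty by estimating only the contribution of the largest error, and by working with $1/\eta$. By (3), the maximum error of the Remez iterates converges at the same linear rate. The quadratic convergence proved by Veidinger (1960) and by Curtis and Powell (1966) is local.

Theorem 1 is a global counterpart of Curtis and Powell's Theorem 4. With $g=x^n$ and $b_\pm=\pm1/w$, it applies to their method for Chebyshev polynomials with a positive continuous weight $w$ on any compact real set. The extremal function $u^*$ is the one found by Karlin (1963). Exchanges at a fixed tolerance, as in Theorem 3, were used by Hofstetter, Oppenheim and Siegel (1971). Adcock, Platte and Shadrin (2019) use Remez-type algorithms for a related extremal problem on finite sets. We have not obtained a polynomial bound for one-at-a-time maximization of $\eta$ itself when $f$ is arbitrary.

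Theorem 5 bears on the familiar experience that a few multiple exchanges suffice even at high degree (for computations see Pachón and Trefethen, 2009). Unlike the mesh-independence principle for Newton's method (Allgower, Böhmer, Potra and Rheinboldt, 1986), it does not require a good start. For the functions (11) the initial ratio $\eta/h^*$ can be arbitrarily small when $\beta$ is near one. Theorem 6 shows that analyticity alone is not enough: a bounded number of exchanges cannot reverse the signs of the error that were chosen at the outset.

Several ingredients are borrowed. The representation $\operatorname{Re}(z^{-n}K)$ and the role of the Hankel matrix come from the Carathéodory–Fejér method (Gutknecht and Trefethen, 1982). The limit iteration resembles the Newton iterations of Wilson (1969) for spectral factorization and of Wegmann (1978) for conformal mapping. Inequality (19) is of the type introduced by Helson and Szegő (1960). The decomposition in Theorem 6 is due to de Leeuw and Rudin (1958). To our knowledge the new points are the explicit global rates, the identification of the limit iteration for the Remez algorithm, and its global convergence under (C).

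Three limitations remain. The number of steps in Theorem 5 is not explicit. That theorem concerns the levelled error, and a degree-independent bound for the maximum error is proved only in the case (24). Finally, Theorems 5 and 6 leave open the intermediate range $-\lambda_+\le\lambda_-\le-1$.
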